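# PREMATURE DELETION IN THE LOCAL QUADRATIC APPROXIMATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

The local quadratic approximation (LQA) algorithm for penalized likelihood discards a variable for good once its coefficient falls below a cutoff $\delta$. Hunter and Li perturbed the algorithm to remove the risk that this happens too early. This article asks how large that risk is. For an orthogonal design it is of order $\delta$, but for correlated designs it can exceed every power of $\delta$. Put $L=\log(1/\delta)$. For SCAD, on an open set of designs, LQA started from the maximum likelihood estimate misses stationarity by a fixed margin with probability at least $cL^{-2}$. For LASSO and any $m\ge2$, there is a design on which this probability is at least $\exp(-CL^{1/m})$. We also prove upper bounds of the forms $L^{-\gamma}$ and $\exp(-L^\gamma)$. They hold for every full-rank design, for bounded data, a randomly jittered start and a strictly increasing, piecewise analytic penalty.

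*Key words and phrases.* Iterative ridge regression, LASSO, MM algorithm, penalized likelihood, SCAD.

**1. Introduction.** Fan and Li [4] maximize a penalized likelihood by a sequence of ridge regressions, in which the ridge weight of a coefficient diverges as the coefficient approaches zero. Their LQA algorithm therefore removes any variable whose coefficient drops below a small cutoff. Hunter and Li [6] show that LQA is a minorize–maximize (MM) algorithm, and they perturb the weights so that no variable is lost permanently. The same concern is one motivation for the local linear approximation of Zou and Li [13].

It seems not to have been asked how often the defect occurs. A natural guess is that a needed variable is lost only if its coefficient happens to land within $\delta$ of zero, an event of probability about $\delta$. In that case a tiny cutoff would do as well as the perturbation.

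The closest results known to us concern exact zeros. Figueiredo, Bioucas-Dias and Nowak [5] argue that, with probability one, a reweighted iteration started away from zero produces no zero in finitely many steps. For basis pursuit, Straszak and Vishnoi [10] give a start from which the unperturbed iteration fails, and they conjecture that such starts form a null set. The convergence rates in [1, 2, 7] are for smoothed weights, under which nothing is deleted.

We show that the guess is wrong. LQA updates small coefficients multiplicatively, so a coefficient that shrinks during a delay of $T$ steps becomes exponentially small in $T$. A delay of order $\log(1/\delta)$ is enough to remove it, and for SCAD such delays are only polynomially rare.

Section 2 defines premature deletion. Section 3 states the bounds and their consequences for the choice of $\delta$. Section 4 gives explicit designs, and Section 5 describes what remains open. The longer proofs are collected in the Appendix.

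**2. LQA with a cutoff.** Consider a linear model with independent $N(0,\sigma^2)$ errors. The $n\times d$ design $\mathbf X$ has rank $d$ and is scaled so that $G=\mathbf X^T\mathbf X/n$ has unit diagonal. Write $z=\mathbf X^T\mathbf y/n$, and let $b=G^{-1}z$ be the maximum likelihood estimate (MLE).

The penalty is $p_\lambda(t)=\lambda^2p(t/\lambda)$, where $p$ is concave, nondecreasing and continuously differentiable on $[0,\infty)$, with $p(0)=0$ and $p'(0)=1$. LASSO has $p'=1$. SCAD has $p'(t)=\min\{1,\kappa(a-t)_+\}$, where $a>2$ and $\kappa=1/(a-1)$. Until Section 3.4 we choose units in which $\lambda=1$. Maximizing the penalized likelihood then means minimizing

$$F(\beta)=\tfrac12\beta^TG\beta-z^T\beta+\sum_{j=1}^dp(|\beta_j|). \tag{2.1}$$

Let $g(\beta)=z-G\beta$ be the score. One LQA step takes $\beta$ to the solution $\beta'=M(\beta)$ of

$$p'(|\beta_j|)\,\beta_j'=|\beta_j|\,g_j(\beta'),\qquad j=1,\dots,d. \tag{2.2}$$

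This is ridge regression on the support of $\beta$, with weights $p'(|\beta_j|)/|\beta_j|$. Put $\chi(t)=t/\{t+p'(t)\}$ and $D=\operatorname{diag}\{\chi(|\beta_j|)\}$. Then (2.2) reads $(I-D+DG)\beta'=Dz$. The determinant of this system is a convex combination of principal minors of $G$, so $M$ is well defined and continuous in $(\beta,z,G)$.

The *algorithm with cutoff* $\delta$ applies $M$ repeatedly. At the start and after each step, it sets to zero every coordinate smaller than $\delta$ in absolute value. Its iterates are denoted by $\beta^{(k)}$. We consider the *MLE start* $b$, used in [6], and the *jittered start* $b+\zeta$, where $\zeta$ is independent normal noise with a fixed nonsingular covariance, however small.

Throughout, $L=\log(1/\delta)$. The letters $c$ and $C$ denote positive constants that do not depend on $\delta$ and may change from line to line.

LEMMA 2.1. *Suppose that $b$ and the start are bounded by $R$. Then the start and the range of $M$ lie in a cube $K$ depending only on $G$ and $R$. Moreover:*

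(a) *$F(M(\beta))\le F(\beta)-c\|M(\beta)-\beta\|^2$.*

(b) *$F\le F(\beta^{(k)})+C\delta$ along the polygonal path through $\beta^{(k)},M(\beta^{(k)}),\beta^{(k+1)},\dots$.*

(c) *Every limit point of the iterates is a fixed point of $M$.*

PROOF. By (2.2), $\beta'^Tg(\beta')\ge0$, whence $\beta'^TG\beta'\le b^TGb$. By [6, Proposition 3.1], $M(\beta)$ minimizes a quadratic that majorizes $F$ at $\beta$ on the support of $\beta$. Its Hessian dominates the corresponding block of $G$. This gives (a), and it gives $F\le F(\beta)$ on the segment from $\beta$ to $M(\beta)$. The deletion segments have total length at most $d\delta$, which gives (b). After the last deletion the steps are square summable by (a), and (c) follows by continuity. □

A fixed point satisfies the penalized likelihood equations on its support, so it is stationary for $F$ exactly when $\|g\|_\infty\le1$. Define

$$\Delta=\limsup_{k\to\infty}\|g(\beta^{(k)})\|_\infty-1.$$

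We say that a *premature deletion* has occurred if $\Delta>0$. At some limit point, restoring a single deleted variable then raises the penalized log-likelihood $-nF$ by at least $n\Delta^2/2$. This cannot happen at a stationary point of the perturbed objective in [6], where all scores are smaller than one in absolute value.

For comparison, let $G=I$ and use the MLE start with LASSO or SCAD. Without a cutoff, each $|\beta_j^{(k)}|$ decreases to its thresholded value. Hence, for $\delta<1$, we have $\Delta>0$ exactly when $1<|z_j|<1+\delta$ for some $j$. This event has probability of order $\delta$.

**3. The probability of premature deletion.**

3.1. *The SCAD penalty.* Say that $p$ is of *SCAD type* if it agrees with SCAD on $[0,a']$ for some $a'>2$.

PROPOSITION 3.1. *Let $p$ be of SCAD type. In each of the following cases there is $c>0$ such that, for all small $\delta$,*

$$P(\Delta>c)\ge cL^{-2}.$$

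(a) *The start is jittered, $G_{12}^2>(a-2)/(a-1)$ and $(G_{13},G_{23})\ne(0,0)$.*

(b) *The start is the MLE, $d\ge4$, and $G$ lies in a certain nonempty open set of correlation matrices. In this case $\{b:\Delta>c\}$ contains a ball of radius $c/L$ whose center is bounded as $\delta\to0$.*

The true coefficients are arbitrary. For the usual choice $a=3.7$, the correlation condition in (a) holds once $|G_{12}|\ge0.8$.

In the proof, variable 1 has a small coefficient and a score just above the entry level, so it grows slowly. While it waits, variable 3 decays geometrically and is deleted. Because of the nonconvexity, variable 1 eventually moves by a fixed amount, however narrowly it qualified, and variable 3 is then needed. Slow passage near a bifurcation is a classical phenomenon [9]; here the cutoff makes its effect permanent.

COROLLARY 3.1. *Let $n\ge d\ge4$, and let the rows of the design be independent nonsingular normal vectors before scaling. For SCAD with the MLE start,*

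$$\liminf_{\delta\to0}L^2P(\Delta>0)>0.$$

Indeed, $G$ falls in the open set of Proposition 3.1(b) with positive probability, and Fatou's lemma applies.

3.2. *The LASSO penalty.* Convexity of $F$ does not restore a power of $\delta$.

PROPOSITION 3.2. *For each $m\ge2$ there is a design with $d=m+2$ such that, for LASSO with either start and all small $\delta$,*

$$P(\Delta>c)\ge\exp(-CL^{1/m}).$$

*For the MLE start, $\{b:\Delta>c\}$ contains a ball of radius $\exp(-CL^{1/m})$ with a fixed center.*

Here a variable of size $e^{-t}$ needs about $t$ steps to recover. Meanwhile a neighbor shrinks by a factor $e^{-ct}$ per step, so that it needs about $t^2$ steps, and so on along a chain. A related accumulation of delays appears in the lower bound of Du et al. [3] for gradient descent.

3.3. *Upper bounds.* Call $p$ *piecewise analytic* if each interval $[0,s]$ is a finite union of closed intervals, on each of which $p$ is the restriction of an analytic function. Let $\mathcal E_R$ be the event that $b$ and the start are bounded by $R$.

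PROPOSITION 3.3. *Use the jittered start, and fix $R$ and any full-rank design.*

(a) *If $p$ is piecewise analytic and $p'>0$ everywhere, there is $\gamma>0$ such that*

$$P(\Delta>0,\ \mathcal E_R)\le CL^{-\gamma}.$$

(b) *For LASSO there is $\gamma>0$ such that*

$$P(\Delta>0,\ \mathcal E_R)\le C\exp(-L^\gamma).$$

The events constructed for the lower bounds lie in $\mathcal E_R$ for a fixed $R$. Thus Proposition 3.2 shows that no single $\gamma$ serves in (b) for all designs. Also, for small $\nu>0$, the penalty with $p'=\max(p'_{\rm SCAD},\nu)$ satisfies the assumptions of both Propositions 3.1 and 3.3. For this penalty, large $R$ and every design in Proposition 3.1(a),

$$cL^{-2}\le P(\Delta>0,\ \mathcal E_R)\le CL^{-\gamma}.$$

3.4. *Choice of $\delta$.* Return to the original units. Hold $G$ and $\sigma$ fixed, and suppose that $\sqrt n\lambda_n\to\infty$, as in the oracle theory of [4]. Suppose also that $L_n=\log(\lambda_n/\delta_n)\to\infty$.

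COROLLARY 3.2. *With the MLE start, there are true coefficient vectors of size $O(\lambda_n)$ for which the probability of premature deletion tends to one in each of these cases:*

(a) *SCAD, a design from Proposition 3.1(b), and $L_n=o(\sqrt n\lambda_n)$;*

(b) *LASSO, the design of Proposition 3.2, and $L_n=o\{\log^m(\sqrt n\lambda_n)\}$.*

To see this, center $b/\lambda_n$ at the center of the ball in the relevant proposition. Its fluctuations have order $(\sqrt n\lambda_n)^{-1}$, which is negligible compared with the radius.

For example, let $\lambda_n=n^{-1/4}$. Then no cutoff $n^{-s}$ with $s>1/4$ is uniformly safe for either penalty. For SCAD, even $\exp(-n^{1/5})$ is too large.

**4. Examples.** The first two examples are the designs used in the proofs.

EXAMPLE 1 (*A star*). Let $G_{12}=\rho$, $G_{13}=-\rho_3$ and $G_{14}=\rho_4$, with all other correlations zero. The three parameters are positive and satisfy

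$$\rho^2>1-\kappa,\qquad \rho^2+\rho_3^2+\rho_4^2<1,\qquad \rho-\rho_3+\rho_4>1,\qquad \rho_3<\rho\,p'(2)/2. \tag{4.1}$$

Such values exist for every $a>2$, because $1-\rho<\sqrt{1-\rho^2}$ and $\rho_3$ may be taken small. For $a=3.7$ one may use $(\rho,\rho_3,\rho_4)=(0.9,0.1,0.3)$. Proposition 3.1(b) holds near this matrix.

EXAMPLE 2 (*A chain*). Let $d=m+2$ and, for small $\tau>0$, put

$$G_{j,j+1}=\tfrac14\quad(j<m),\qquad G_{1,m+1}=-G_{1,m+2}=\tau,\qquad G_{m+1,m+2}=1-8\tau^2,$$

with all other correlations zero. The leading $m\times m$ block has eigenvalues above $1/2$. Eliminating the last two variables subtracts $1/4$ from its first diagonal entry, so $G$ is positive definite.

EXAMPLE 3 (*Equal correlations*). The linear regression study in [6] has population correlations $0.1$, $0.5$ and $0.9$. If $G$ equals the population matrix, then $F$ is strictly convex in the first two cases, and Proposition 3.1(a) applies in the third. The third is also the case where LQA and its perturbation differ most in that study, although our results do not establish the cause of the difference.

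**5. Discussion.** A very small cutoff is not a substitute for the perturbation of Hunter and Li. For SCAD, doubling the number of digits in $\delta$ divides our lower bound by only four, and the resulting error does not shrink with $\delta$.

The results have limits. We have not evaluated the constants, and $\lambda$ is not chosen from the data. The lower bounds cover SCAD itself and the MLE start, but the upper bounds cover neither. Their proof carries a density of starting values through the iteration. The MLE start supplies no such density, and the flat part of SCAD can destroy one. Removing these restrictions, and finding the best exponent for a given design, remain open.

## APPENDIX

PROOF OF PROPOSITION 3.1. After changing signs of columns, and exchanging the first two if necessary, we may assume that

$$\rho=G_{12}>0,\qquad \omega=\frac{G_{23}-\rho G_{13}}{1-\rho^2}>0.$$

Example 1 already has this form. Note that $(a-2)/(a-1)=1-\kappa$.

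*Step 1: a degenerate fixed point.* For small $\xi>0$ put

$$\beta^*=(0,1+\xi,0,\dots,0),\qquad g^*=(1,\ 1-\kappa\xi,\ 1-\kappa\xi\omega/2,\ g_4^*,\dots,g_d^*),$$

where $g_4^*,\dots,g_d^*\in(-1,1)$ are arbitrary. Let $z^*=G\beta^*+g^*$. Then $\beta^*$ is a fixed point when $z=z^*$.

Let $\Pi$ be the plane of the first two coordinates, and write $h=(\beta_1,\beta_2-1)$ on $\Pi$. When $\xi=0$ and $0<\|h\|\le1/2$,

$$F(\beta)-F(\beta^*)=\tfrac12(h_1^2+2\rho h_1h_2+h_2^2)-\tfrac\kappa2(h_2)_+^2+|h_1|-h_1>0.$$

For $h_2\le0$ this follows from $\rho<1$. For $h_2>0$ it follows from $\kappa<1$ and $\rho h_1h_2+|h_1|-h_1\ge0$. Fix $\xi\in(0,1/4)$ so small that $g_3^*>0$ and that $F>F(\beta^*)$ still holds on the circle $\|h\|=1/2$.

We work in a small neighborhood $U$ of $(G,z^*)$, letting both the correlation matrix and $z$ vary. Let $t^\circ$ be the solution of $t+p'(t)=z_2$ near $1+\xi$, and put

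$$\beta^\circ=(0,t^\circ,0,\dots,0),\qquad \eta=z_1-\rho t^\circ-1.$$

The function $\eta$ is affine in $z$ and vanishes at the center of $U$. We choose $U$ so that $F>F(\beta^\circ)$ on the circle.

*Step 2: the delay.* Write $x=|\beta_1|$, $u=|\beta_2-t^\circ|$ and $v=\sum_{j\ge3}|\beta_j|$, with primes for the values at $\beta'=M(\beta)$. There are $q<1$ and $r>0$ such that, on $U$ and for $x+u+v\le r$,

$$v'\le qv,\qquad u'\le qu+x'+v',\qquad 0\le\beta_1'=x\,g_1(\beta')\le2x, \tag{A.1}$$

$$|g_1(\beta')-1-\eta|\le x'+u'+v'. \tag{A.2}$$

The statements about $v'$ and $\beta_1'$ follow from (2.2) and continuity, and (A.2) follows from $|G_{ij}|\le1$. For $u'$, use

$$\beta_2'=\chi(\beta_2)\Big(z_2-\sum_{j\ne2}G_{2j}\beta_j'\Big).$$

The map $t\mapsto z_2\chi(t)$ fixes $t^\circ$, and its derivative there is $\{p'(t^\circ)+\kappa t^\circ\}/\{p'(t^\circ)+t^\circ\}\in(0,1)$.

We claim that, for small constants $r_0$ and $\theta$ and all small $\delta$, we have $\Delta>c$ whenever some iterate satisfies

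$$u+v\le r_0,\qquad L^{-2}\le x\le\theta\eta,\qquad \eta\le\theta/L. \tag{A.3}$$

Count time from that iterate, and let $T=\lceil L/\log(1/q)\rceil$. If the iterates before time $k$ satisfy $x_0/2\le x\le2x_0$ and $x+u+v\le r$, then (A.1) gives

$$x_k\le4x_0,\qquad v_k\le r_0q^k,\qquad u_k\le r_0(k+1)q^k+\frac{4x_0}{1-q}.$$

These bounds hold both before and after the cutoff is applied. By (A.2), the sum of $|g_1-1|$ over at most $T$ such steps is at most $C(r_0+\theta)$. For small $r_0$ and $\theta$, the product of the factors $g_1$ therefore lies in $[1/2,2]$, and the two conditions persist up to time $T$ by induction. Variables 1 and 2 are not deleted during this period.

At time $T$ we have $v_T<\delta$, so all variables $j\ge3$ have been deleted. Also $u_T\le Cx_0$ and $\beta_1^{(T)}>0$. Hence, for small $\theta$,

$$F(\beta^{(T)})-F(\beta^\circ)\le-\eta x_T+\tfrac12(x_T+u_T)^2\le-\eta x_0/4\le-L^{-4}/4.$$

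*Step 3: the limit.* By Lemma 2.1(b), the rest of the path lies in $\Pi\cap\{F<F(\beta^\circ)\}$. It cannot meet the circle $\|h\|=1/2$. Nor can it meet the diameter $\beta_1=0$, on which $F$ is convex with minimum at $\beta^\circ$. Every limit point therefore lies in the half disc $\beta_1>0$ and satisfies $g_1=1$ and $g_2=p'(\beta_2)$.

If $\beta_2\ge1$, the second equation gives $(1-\kappa)(\beta_2-t^\circ)=-\rho\beta_1$. Then

$$g_1=1+\eta+\Big(\frac{\rho^2}{1-\kappa}-1\Big)\beta_1>1,$$

a contradiction. Thus $g_1=g_2=1$, which determines the limit as a continuous function of $(G,z)$. At the center of $U$, the solution of these two equations differs from $\beta^*$ by $\kappa\xi(\rho,-1)/(1-\rho^2)$, and there $g_3=1+\kappa\xi\omega/2$. Shrinking $U$ proves the claim.

Under the jittered start, (A.3) holds at time zero on a bounded set of pairs $(z,\text{start})$ of volume at least $cL^{-2}$. Their joint density is bounded below on bounded sets, which proves (a).

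*Step 4: the MLE start.* Take the matrix of Example 1. Put $g_j^*=0$ for $j\ge5$, and define $g_4^*$ by

$$\rho g_2^*-\rho_3g_3^*+\rho_4g_4^*=1.$$

By (4.1), $g_4^*\in(0,1)$ when $\xi$ is small. Then $z_1^*=\sum_{j\ge2}G_{1j}z_j^*$, so the MLE is $b^*=(0,z_2^*,\dots,z_d^*)$.

Along the orbit of $b^*$ under $M$, the first coordinate stays zero and the others follow the separate recursions $\beta_j'=z_j^*\chi(|\beta_j|)$. For $j\ge3$ they tend to zero. The second coordinate decreases from $z_2^*$ to $1+\xi$, because $\chi$ is nondecreasing and $t+p'(t)$ is strictly increasing on $[0,z_2^*]$. So the orbit converges to $\beta^*$.

After each step, $0<g_3<1$ and $g_4>0$. For small $\xi$ we also have $g_2\ge z_2^*\{1-\chi(z_2^*)\}>p'(2)/2$. Consequently $g_1=\rho g_2-\rho_3g_3+\rho_4g_4>0$ after each step.

Choose a time $k_0$ at which this orbit has $u+v<r_0/2$. Let $(G,b)$ be close to its reference value, let $|b_1|\ge L^{-2}$, and let $\delta$ be small. By continuity and (2.2), the iterate at time $k_0$ has $u+v\le r_0$ and $|b_1|/C_0\le x\le C_0|b_1|$ for a constant $C_0$. Thus (A.3) holds if

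$$\frac{\theta}{2L}\le\eta\le\frac\theta L,\qquad \frac{\theta^2}{4C_0L}\le b_1\le\frac{\theta^2}{2C_0L}. \tag{A.4}$$

For the star matrix, $\eta$ and $b_1$ are affine functions of $b$ that vanish at $b^*$. Their gradients are independent, since $\partial\eta/\partial b_4=\rho_4$. For every nearby $G$ the gradients remain independent, and the functions have a common zero near $b^*$. Hence (A.4) cuts out, near $b^*$, a set of volume at least $cL^{-2}$ that contains a ball of radius $c/L$. □

For LASSO, let $\hat\beta$ be the minimizer of $F$. A fixed point $\bar\beta$ satisfies $g(\bar\beta)^T\bar\beta=\|\bar\beta\|_1$, so convexity of the quadratic part of $F$ gives

$$F(\bar\beta)-F(\hat\beta)\le\|\hat\beta\|_1\{\|g(\bar\beta)\|_\infty-1\}. \tag{A.5}$$

PROOF OF PROPOSITION 3.2. In Example 2 take $b^*=(0,\dots,0,1,-1)/(16\tau^2)$, so that

$$z^*=(1/(8\tau),0,\dots,0,1/2,-1/2).$$

We first show that $\hat\beta_m\ne0$ at these data when $\tau$ is small. Suppose otherwise. The inequalities $|g_j(\hat\beta)|\le1$ for $j=m,\dots,2$ then bound $\hat\beta_{m-1},\dots,\hat\beta_1$ in turn, by constants free of $\tau$. Given these coordinates, the last two solve a LASSO problem with scores $\pm(1/2-\tau\hat\beta_1)$ at zero, so both vanish. But then $g_1(\hat\beta)=1/(8\tau)-O(1)>1$, which is impossible.

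Fix such a $\tau$. By continuity, $|\hat\beta_m|\ge c$ for $b$ near $b^*$. Strong convexity and (A.5) show that deleting variable $m$ forces $\Delta>c$.

Suppose that $b$ is near $b^*$, and that the first $m$ coordinates of $b$ and of the start are at most $e^{-t}$ in absolute value, with $t$ large. By (2.2), a step multiplies $|\beta_j|$ by $|g_j|$, which is bounded by a constant $A\ge2$. We find $T_i\ge ct^i$ such that

$$|\beta_j^{(k)}|\le e^{-t/2}\qquad(i\le j\le m,\ k\le T_i). \tag{A.6}$$

For $i=1$ take $T_1=\lfloor t/(2\log A)\rfloor$. Assume (A.6) for $i$, and let $i<j\le m$. The score $g_j$ involves only $z_j$ and coordinates covered by (A.6). During the first $T_i$ steps, therefore,

$$|g_j|\le2e^{-t}+2Ae^{-t/2}\le e^{-t/4}.$$

This gives $|\beta_j^{(T_i)}|\le\exp(-t-tT_i/4)$. So (A.6) holds for $i+1$ with $T_{i+1}=T_i+\lfloor tT_i/(4\log A)\rfloor$.

The case $i=m-1$ yields $|\beta_m^{(T_{m-1})}|\le\exp(-ct^m)$, which is below $\delta$ for $t=CL^{1/m}$. The assumed event has probability at least $ce^{-2mt}$ under either start. For the MLE start it contains the ball of radius $e^{-t}$ about $b^*$. □

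For the upper bounds we fix $z$ and bound the volume of bad starts in $K$. This suffices because the pair $(z,\text{start})$ has a bounded density. Write $\beta^k$ for the iterates without a cutoff. They agree with $\beta^{(k)}$ until some coordinate falls below $\delta$. Let $\mu$ be the measure $\prod_jd\beta_j/|\beta_j|$ on $(\mathbb R\setminus\{0\})^d$.

LEMMA A.1. *Suppose that $p'>0$. The following hold uniformly for bounded $z$.*

(a) *For each Borel set $B\subset(\mathbb R\setminus\{0\})^d$, the starts with $\beta^k\in B$ have volume at most $C^{k+1}\mu(B)$.*

(b) *Let $t\ge1$ and $\min_j|z_j|\ge e^{-t}$. Outside a set of starts of volume $Ce^{-t}$,*

$$\min_j|\beta_j^k|\ge\exp\{-C(k+t)^2\}\qquad\text{for all }k. \tag{A.7}$$

PROOF. Put $w_j=|\beta_j|/p'(|\beta_j|)$ and $W=\operatorname{diag}(w)$. On $K$ we have $|\beta_j|\le w_j\le C$. Since $p'$ is nonincreasing, $\log|\beta_j|$ is a 1-Lipschitz function of $\log w_j$.

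If $\beta'=M(\beta)$ has no zero coordinate, then $w_j=\beta_j'/g_j(\beta')$. So $\beta'$ determines $\beta$ up to $2^d$ choices of sign. Moreover,

$$\frac{\partial\log w_j}{\partial\log|\beta_l'|}=I(j=l)+\frac{G_{jl}w_lg_l}{g_j}.$$

This matrix is similar to $I+GW$, so its determinant is bounded. The area formula gives $\mu(K\cap M^{-1}B)\le C\mu(B)$. Iterating proves (a), since Lebesgue measure on $K$ is at most $C\mu$.

For (b), note that $g(\beta')=(I+GW)^{-1}z$. By Cramer's rule, $|g_j(\beta')|\ge c|P_j(w)|$, where $P_j$ is affine in each $w_l$ and $P_j(0)=z_j$. Let $0<s\le1/2$. If $|P_j(w)|<s^d|z_j|$, then for some $l$,

$$|P_j(w_1,\dots,w_l,0,\dots,0)|<s\,|P_j(w_1,\dots,w_{l-1},0,\dots,0)|.$$

With the other coordinates fixed, this confines $\log w_l$ to an interval of length at most $\log\{(1+s)/(1-s)\}\le3s$. Among points of $K$ with all $|\beta_l|\ge e^{-\Lambda}$, the exceptional ones thus have $\mu$-measure at most $Cs(1+\Lambda)^{d-1}$.

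Discard the starts with a coordinate below $e^{-t}$, and put $\Lambda_0=t$. At step $k$, discard the exceptional points for $\Lambda=\Lambda_k$ and $s=e^{-A(k+t)}$. For the remaining starts, $\min_j|\beta_j^{k+1}|\ge e^{-\Lambda_{k+1}}$ with

$$\Lambda_{k+1}=\Lambda_k+C+t+dA(k+t).$$

This gives (A.7). By (a), the discarded volume is at most

$$Ce^{-t}+\sum_kC^{k+1}e^{-A(k+t)}(1+\Lambda_k)^{d-1},$$

which is $O(e^{-t})$ for a sufficiently large constant $A$. □

The next proof is a quantitative form of the stable manifold argument for avoiding saddle points [8]. It uses these facts about globally subanalytic sets and functions [11, 12]:

- They are preserved by first-order definitions, and the finite fibers in such a family have bounded cardinality.
- Such a function is continuous off a closed set of the same class and of lower dimension.
- A positive such function of $s>0$ exceeds a power of $s$ as $s\to0$.
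- The $s$-neighborhood of a bounded such set of dimension below $d$ has volume $O(s)$ in $\mathbb R^d$.

Consequently, if such a function $f\ge0$ is positive almost everywhere on a cube, then

$$\operatorname{vol}\{f\le\eta\}\le C\eta^{c}. \tag{A.8}$$

Indeed, let $Z$ be the closure of its zeros and discontinuities. The minimum of $f$ at distance at least $s$ from $Z$ is positive, so it exceeds a power of $s$.

PROOF OF PROPOSITION 3.3(a). *Step 1: fixed points.* A fixed point with support $S$ solves

$$z_S=G_{SS}\beta_S+\{\operatorname{sgn}(\beta_j)p'(|\beta_j|)\}_{j\in S}.$$

Apply Sard's theorem to this equation, and then Fubini's theorem in the remaining $z_j$. For almost every $z$, each fixed point then has three properties: no nonzero coordinate lies at a breakpoint of $p$; the Hessian $H$ of $F$ on $S$ is nonsingular; and $g_j\notin\{0,\pm1\}$ for $j\notin S$. There are finitely many fixed points $\bar\beta_i$, and their number is at most a constant $N$.

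If $H$ is positive definite and $|g_j|<1$ off $S$, the point is a strict local minimizer. Otherwise consider the map $|\beta|\mapsto|M(\beta)|$, with absolute values taken coordinatewise. It is continuously differentiable near $|\bar\beta_i|$ in the nonnegative orthant, and its derivative $J$ there is block triangular. The eigenvalues of $J$ are the $|g_j|$ for $j\notin S$, together with those of $I-(G_{SS}+E)^{-1}H$, where $E$ holds the ridge weights. One of them exceeds one.

Choose $\vartheta>1$ so that $\sqrt\vartheta$ is below the spectral radius of $J$ and is not the modulus of an eigenvalue. Split the spectrum at $\sqrt\vartheta$, and take the difference of adapted squared norms on the two invariant subspaces. This gives a quadratic form $V$, positive somewhere, with $V(Jh)>\vartheta V(h)$ for $h\ne0$. Hence, for $\beta$ and $\tilde\beta$ near $\bar\beta_i$,

$$V(|M(\beta)|-|M(\tilde\beta)|)\ge\vartheta\,V(|\beta|-|\tilde\beta|). \tag{A.9}$$

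Call $z$ *$\eta$-regular* if it has at most $N$ fixed points and there are balls $B_i'\subset B_i$ centered at them, of radii at most one, with these properties:

(i) $B_i\cup M(B_i)$ misses $B_l$ for $l\ne i$.

(ii) On $K$, the decrease $F-F\circ M$ is at least $\eta$ outside $\bigcup B_i'$. Outside $\bigcup B_i$ it exceeds the oscillation of $F$ on each $B_i'$.

(iii) Each $\bar\beta_i$ is stable or unstable in the following sense. It is *stable* if it is stationary and $\max_{B_i'}F+\eta\le\min_{\partial B_i}F$. It is *unstable* if (A.9) holds on $B_i$ for some $\vartheta\ge1+\eta$ and some $V$ with $\|V\|\le1$ and $V(e)\ge\eta$ at a unit vector $e$.

Almost every $z$ is $\eta$-regular for some $\eta>0$: choose the outer balls, then the inner balls, then $\eta$. The supremum of such $\eta\le1$ is globally subanalytic for bounded $z$. By (A.8), apart from a set of volume $Ct^{-c}$, we may assume that $z$ is $(1/t)$-regular and that $\min_j|z_j|\ge e^{-t}$.

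*Step 2: leaving an unstable ball.* Suppose that two points and their next $\ell$ iterates lie in an unstable $B_i$, and that their absolute values differ by $se$. Then (A.9) gives $(1+1/t)^\ell s^2/t\le4$. By Fubini's theorem, the points that stay for $\ell$ steps have volume at most $Ct^{1/2}(1+1/t)^{-\ell/2}$.

Where (A.7) holds at time $k$, the density of $\mu$ is at most $\exp\{C(k+t)^2\}$. Take $\ell=\lceil At(k+t)^2\rceil$ with $A$ large, apply Lemma A.1(a), and sum over $k$ and $i$. Outside a set of starts of volume $Ce^{-t}$, we conclude that (A.7) holds and that a visit to an unstable $B_i$ beginning at time $k$ lasts at most $Ct(k+t)^2$ steps.

*Step 3: total time.* Suppose that the orbit enters an unstable $B_i'$ and later leaves $B_i$. By (i) it is then outside all the balls. By (ii) its next step takes $F$ below $\min_{B_i'}F$, so it never returns to $B_i'$. There are thus at most $N$ such visits. At most $Ct$ steps are taken outside the inner balls.

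It follows that the orbit enters a stable $B_i'$ by a time $Ct^{N_1}$, with $N_1$ depending only on $N$. Take $t=cL^{1/(2N_1)}$ with $c$ small. By (A.7), nothing has been deleted by then. Since $C\delta<1/t$, Lemma 2.1(b) confines the algorithm with cutoff to $B_i$ afterwards. Its limit is the stationary point $\bar\beta_i$, so $\Delta\le0$. The excluded probability is $O(t^{-c})$. □

PROOF OF PROPOSITION 3.3(b). Let $S$ be the support of $\hat\beta$, and put $\hat g=g(\hat\beta)$. Outside finitely many slabs of total volume $Ce^{-t}$, the vector $z$ satisfies

$$\min_j|z_j|\ge e^{-t},\qquad |\hat\beta_j|\ge e^{-t}\ \ (j\in S),\qquad |\hat g_j|\le1-e^{-t}\ \ (j\notin S). \tag{A.10}$$

Assume (A.7) and (A.10). Call $F(\beta)-F(\hat\beta)$ the gap. Fix $r>0$ so that a gap of at most $2r$ implies $\|\beta-\hat\beta\|_\infty\le1/(4d)$.

*Step 1: reaching a small gap.* The fixed points are the minimizers of $F$ on the $2^d$ coordinate subspaces, and they depend continuously on $z$. Given $s>0$, compactness provides $s'\in(0,s)$, independent of $z$, such that a step of length at most $s'$ begins within $s$ of a fixed point. Call such steps short. By Lemma 2.1(a), the number of other steps is bounded.

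During a run of short steps, successive nearby fixed points are within $3s$ of each other. The whole run therefore stays within $2^{d+2}s$ of one fixed point. Suppose that the run begins at time $k$ with gap above $r$. For small fixed $s$, that fixed point has gap above $r/2$. By (A.5), a single coordinate then has $|g_j|\ge1+c$ throughout the run. This coordinate grows geometrically, so (A.7) limits the run to $C(k+t)^2$ steps.

Since there are boundedly many runs, the gap falls to $r$ by a time $Ct^{N_2}$, for a constant $N_2\ge1$. One step later, and at all earlier times, every coordinate has absolute value at least $e^{-\Lambda}$, where $\Lambda=Ct^{2N_2}$. Take $t=cL^{1/(2N_2)}$ with $c$ small, so that no deletion has yet occurred. Restart the clock at this iterate.

*Step 2: square summability.* We now follow the algorithm with cutoff, as long as no member of $S$ has been deleted. The gap stays below $2r$, so $\|g-\hat g\|_\infty\le1/4$. Change signs so that $\hat g\ge0$, and put $\mathcal J=\{j:\hat g_j\ge1/2\}$, which contains $S$. Surviving coordinates in $\mathcal J$ are positive. Those outside $\mathcal J$ are multiplied by at most $3/4$ in absolute value at each step.

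For a step $\beta'=M(\beta)$, write $h=\beta'-\hat\beta$ and $g=g(\beta')$, so that $Gh=\hat g-g$. Using $|\beta_j'|=|\beta_j||g_j|$, and $x-1\le\log x+(x-1)^2$ for $x\ge1/2$, we obtain

$$\begin{aligned}h^TGh&\le\sum_j|\beta_j'|(1-|g_j|)+\sum_{j\in S}\hat\beta_j(g_j-1)\\&\le\|\beta\|_1-\|\beta'\|_1+\sum_{j\in S}\hat\beta_j\log\frac{\beta_j'}{\beta_j}+\sum_{j\in S}(\hat\beta_j-\beta_j)(g_j-1)^2.\end{aligned}$$

The logarithmic potential is the one used in [10]. The last sum is at most $\|Gh\|^2/(4d)\le h^TGh/4$. The other terms telescope, and deletion only lowers $\|\beta\|_1$. Summing over the steps gives

$$\sum\|h\|^2\le C\Lambda. \tag{A.11}$$

*Step 3: no member of $S$ is deleted.* Define a comparison sequence by $\alpha_j^{(k)}=\hat\beta_j$ for $j\in S$ and $\alpha_j^{(k)}=e^{-t}(\hat g_j)^k$ for $j\in\mathcal J\setminus S$. Then $\alpha_j^{(k+1)}=\hat g_j\alpha_j^{(k)}$, and (A.10) gives $\sum_k|\alpha_j^{(k)}-\hat\beta_j|\le1$.

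At step $k$, let $\mathcal A$ be the set of surviving indices in $\mathcal J$. For $j\in\mathcal A$ put

$$Y_j=\hat g_j\log\frac{\beta_j}{\alpha_j^{(k)}},\qquad Y_j'=\hat g_j\log\frac{\beta_j'}{\alpha_j^{(k+1)}},\qquad f_j=\beta_j'-\alpha_j^{(k+1)}.$$

We have $Y_j'-Y_j=\hat g_j\log(g_j/\hat g_j)=-(Gh)_j+O(\|h\|^2)$. Hence

$$Y'+G_{\mathcal A\mathcal A}f=Y+e_k,\qquad \sum_k\|e_k\|\le C\Lambda.$$

The bound on the errors uses (A.11), the bound on $\alpha-\hat\beta$, and the geometric decay outside $\mathcal J$.

Since the logarithm is increasing, $f^TY'\ge0$. In the norm $\|Y\|_*^2=Y^TG_{\mathcal A\mathcal A}^{-1}Y$ it follows that $\|Y'\|_*\le\|Y\|_*+\|e_k\|_*$. Removing an index from $\mathcal A$ does not increase this norm, by the Schur complement formula. Initially $\|Y\|_*\le C\Lambda$, so $\|Y'\|_*\le C\Lambda$ at every step considered.

Thus $\beta_j'\ge e^{-C\Lambda}>\delta$ for $j\in S$, provided the constant in the choice of $t$ is small enough. By induction no member of $S$ is ever deleted. Every limit point minimizes $F$ on a coordinate subspace containing $\hat\beta$, and so equals $\hat\beta$. The excluded probability is $O(e^{-t})$, which proves (b). □
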